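# HOW FAR CAN A HAYSTACK BE COMPRESSED? COMPRESSED LEARNING WITH NONLINEAR SENSORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compressed learning trains a linear classifier on a few linear measurements of sparse data. We ask whether nonlinear measurements could be fewer. Call a map from the $k$-sparse unit vectors of $\mathbb R^n$ to $\mathbb R^m$ *universal* if it keeps every data set of margin $\gamma$ linearly separable. For $\gamma\le 1/10$, we prove that the least possible $m$ is within absolute constant factors of
$$L=\frac{k}{\gamma^2}\log\Big(1+\frac{n\gamma^2}{k}\Big),$$
provided that $k\ge(\log L)^3$. Linear measurements attain this order, so in this range they are optimal among all maps. The lower bound assumes neither continuity nor any margin in the measurement domain. Some restriction on the range is necessary, since a nonlinear map with at most $(7/\gamma)^{2k}$ outputs is universal for every $n$.

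**Index Terms:** Compressed Learning, Support Vector Machines, Nonlinear Measurements, Sign-Rank, Convex Geometry.

## 1. INTRODUCTION

Sparse data are often measured once, by a fixed device, and used later for classification tasks that were unknown when the device was designed. Compressive cameras and text embeddings are two examples. Calderbank and Jafarpour [1], building on their work with Schapire [2], bound the hinge loss that a support vector machine (SVM) gives up by working with $m$ linear measurements in place of the data. The compression term in their bound decays like $m^{-1/4}$, up to logarithms. The framework has since been used to analyze text embeddings [3].

Linearity of the measurements is inherited from compressed sensing, and the learner has no need of it. To find the limit of the approach we therefore allow the sensor to be an arbitrary map. We ask only that data separable with margin $\gamma$ remain separable. For $\gamma\le1/10$ and $k\ge(\log L)^3$, we show that $\Theta(L)$ measurements are necessary and sufficient (Theorem 5.1). Below this order, every sensor has a distribution on which the data-domain hinge loss is zero and no measurement-domain classifier has smaller hinge loss than the zero vector.

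The condition on $k$ holds whenever $k\ge(\log n)^3$. For fixed $\gamma$ and large $k$, it allows $n$ as large as $\exp\exp(k^{1/3}/2)$. The result concerns one sensor that serves all distributions, as in [2]. It does not restrict sensors drawn at random after the distribution is fixed.

The upper bound follows from the width estimates of Kashin [4] and of Garnaev and Gluskin [5]. Lower bounds that grow with $n$ are known for related problems under additional hypotheses. Garg, Kleinberg and Peng [6] treat the linear readout of coordinates from a linear sensor. Bangachev et al. [7] study embeddings that must achieve a prescribed margin.

Without such hypotheses the least $m$ is a sign-rank. Hatami, Hosseini and Meng [8] proved that dense data with a margin admit no dimension reduction at all, and [9, 10] develop this topological method further. Applied to $k$ fixed coordinates it gives $m\ge k$, which does not grow with $n$. Moreover, nonlinear maps can remove a dependence on $n$ that looks unavoidable: Göös, Harms, Imbach and Sokolov [11] showed that $k$-Hamming distance has sign-rank $2^{O(k)}$ for every $n$. To our knowledge, the factor $\log(n\gamma^2/k)$ was not previously known to be necessary for general sensors.

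Our proof starts from the picture in [1] of compressed learning as keeping clouds of points apart. We attach a convex cloud to each element of $[q]^s$, where $s\approx k/\gamma^2$ and $q\approx n/s$, so that distant elements have disjoint clouds. For a linear sensor the clouds have a common shape, and a comparison of volumes bounds their number. For a nonlinear sensor they may be thin and point in different directions.

We show that, after a normalization, the clouds contain balls of radius $e^{-O(\log^2m)}$. Comparing volumes at this stage loses a factor $\log^2m$, which erases the entire logarithm in $L$ when $n$ is polynomial in $m$. The main step, Theorem 4.1, removes this loss. It finds one point in an $e^{-O(m)}$ fraction of the clouds, whatever the size of the alphabet. The statement is in the spirit of Gromov's waist inequality [12], although the proof uses no topology.

## 2. BACKGROUND AND NOTATION

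Throughout, $1\le k\le n$ and $0<\gamma\le1/10$, so that $k/2\le L\le n$. The data domain $\mathcal X$ consists of the unit vectors in $\mathbb R^n$ with at most $k$ nonzero entries. Logarithms are natural, and $c,C$ denote positive absolute constants.

A convex body is a compact convex set with nonempty interior. We write $|K|$ for volume, $B$ for the Euclidean unit ball of $\mathbb R^m$, and $N(K,K')$ for the least number of translates of $K'$ that cover $K$. Ellipsoids are centered at the origin.

We write $\#S$ for cardinality, $d$ for Hamming distance, and $h$ for Shannon entropy. The density of $U\subseteq[q]^S$ is $\#U/q^{\#S}$. The restriction of a string $v$ to $S$ is $v_S$.

We use the following published results.

- **Widths [4, 5].** For $m<n$ there is an $m\times n$ matrix $A$ such that $\|x\|_2\le C\sqrt{\log(en/m)/m}\,\|x\|_1$ for all $x\in\ker A$.
- **Pisier's ellipsoids [13, Ch. 7].** There is an absolute constant $C_0$ such that every origin-symmetric convex body $K\subset\mathbb R^m$ has an ellipsoid $\mathcal E$ with
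$$\max\{N(K,t\mathcal E),\,N(\mathcal E,tK)\}\le e^{C_0m/t}\qquad\text{for all }t\ge1.\tag{1}$$
- **Rogers–Shephard [14].** Every convex body in $\mathbb R^m$ satisfies $|K-K|\le4^m|K|$.
- **A consequence of John's theorem [15].** A compact convex set in $\mathbb R^m$ of width at least $\eta$ in every direction contains a ball of radius $\eta/(2m)$.
- **Forster's theorem [16].** Consider a finite set of at least $m$ vectors in $\mathbb R^m$, any $m$ of which are independent. There is an invertible $M$ such that the unit vectors $\psi=My/\|My\|$ satisfy $\mathbb E\,\psi\psi^\top=I/m$ when $y$ is uniform on the set.
- **The two-constants theorem [17].** Let $F$ be analytic on a simply connected domain, continuous up to the boundary, and bounded by $1$. If $|F|\le\delta$ on a boundary arc of harmonic measure $\theta$ at $t$, then $|F(t)|\le\delta^\theta$.

## 3. UNIVERSAL SENSORS AND SUPPORT VECTOR MACHINES

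A *sensor* is any map $\phi:\mathcal X\to\mathbb R^m$. A finite set of labeled examples $(x,l)\in\mathcal X\times\{\pm1\}$ has *margin $\gamma$* if some unit vector $w$ satisfies $l\,w^\top x\ge\gamma$ on all of them.

The sensor is *$\gamma$-universal* if every such set has a vector $z$ with $l\,z^\top\phi(x)>0$ on all its examples. Let $m^*=m^*(n,k,\gamma)$ be the least $m$ for which such a sensor exists. An offset in the classifier amounts to one more measurement, and a complex measurement to two real ones.

For a distribution $\mathcal D$ on examples, the hinge losses in the two domains are
$$H_{\mathcal D}(w)=\mathbb E\,(1-l\,w^\top x)_+,\qquad H^\phi_{\mathcal D}(z)=\mathbb E\,(1-l\,z^\top\phi(x))_+ .$$
First we check that a failure of universality is a failure of the SVM.

**Lemma 3.1.** *If $\phi$ is not $\gamma$-universal, there are a distribution $\mathcal D$ and a unit vector $w$ such that $H_{\mathcal D}(tw)\le(1-t\gamma)_+$ for all $t\ge0$, while $H^\phi_{\mathcal D}(z)\ge1$ for all $z$.*

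*Proof.* Take a set of margin $\gamma$ whose image is not separable. By the separation theorem, the origin is a convex combination of the vectors $l\phi(x)$. Let $\mathcal D$ have the weights of this combination, and apply Jensen's inequality. □

Next we record the standard consequence of the width estimate.

**Lemma 3.2.** *There is a matrix $A$ with at most $CL$ rows such that every $w$ has a $z$ with $|z^\top Ax-w^\top x|\le\gamma\|w\|/2$ for all $x\in\mathcal X$. In particular, $m^*\le CL$.*

*Proof.* Let $A$ be the matrix from Section 2. On $\ker A$, the functional $w$ has norm at most $C\|w\|\sqrt{\log(en/m)/m}$ with respect to $\ell_1$. A Hahn–Banach extension of it has the form $w-A^\top z$. Since $\|x\|_1\le\sqrt k$,
$$|z^\top Ax-w^\top x|\le C\|w\|\sqrt{k\log(en/m)/m}.\tag{2}$$
Take $m=\lceil C'L\rceil$ with $C'$ large. If $m\ge n$, use the identity matrix instead. Otherwise $n>m\ge k/\gamma^2$, so $\log(en/m)\le3\log(1+n\gamma^2/k)$, and (2) is at most $\gamma\|w\|/2$. □

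## 4. CONVEX CLOUDS INDEXED BY HAMMING SPACE

### 4.1. Measures with a Spectral Gap

Let $\mu$ be a probability measure on $[q]^S$. Let $\mathbb E_j$ denote conditional expectation under $\mu$ given all coordinates except $j$. Call $\mu$ *mixing* if every real function $f$ satisfies
$$\operatorname{Var}f\le2\sum_{j\in S}\mathbb E\,(f-\mathbb E_jf)^2 .$$

We will repeatedly pass to subsets of $[q]^s$, which destroys the product structure. The next lemma restores enough of it. Both the trimming of coordinates and the use of conditional entropies as a potential follow ideas of Austin [18].

**Lemma 4.1.** *Let $U\subseteq[q]^s$ have density at least $e^{-\Delta}$, where $\Delta\ge1$, and let $0<\varepsilon<1$. There are a set $S\subseteq[s]$ with $\#S\ge(1-\varepsilon)s$ and a mixing measure $\mu$ on $\{v_S:v\in U\}$ such that every set $W$ with $\mu(W)\ge1/2$ has density at least $e^{-6\Delta/\varepsilon}$ in $[q]^S$.*

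*Proof.* Let $v$ be uniform on $U$, and start with $S=[s]$. While some $j\in S$ satisfies
$$\log q-h(v_j\mid v_{S\setminus j})>\Delta/(\varepsilon s),$$
remove it. The nonnegative quantity $\#S\log q-h(v_S)$ starts at most $\Delta$ and drops by more than $\Delta/(\varepsilon s)$ at each removal. Hence fewer than $\varepsilon s$ coordinates are removed.

Among all laws of a random element $u$ of $\{v_S:v\in U\}$, let $\mu$ maximize the continuous function
$$\Psi=2\sum_{j\in S}h(u_j\mid u_{S\setminus j})-h(u).$$
The law of $v_S$ has $\Psi\ge\#S\log q-2\Delta/\varepsilon$, and the chain rule gives $\Psi\le h(u)$. If $W$ has density $\alpha$, it follows that
$$\#S\log q-2\Delta/\varepsilon\le h(\mu)\le\log2+\#S\log q-\mu(W)\log(1/\alpha).$$
This proves the claim about densities.

Finally let $\mathbb Ef=0$. The second derivative of $\Psi$ along $(1+tf)\mu$ at $t=0$ equals $\mathbb Ef^2-2\sum_j\mathbb E(f-\mathbb E_jf)^2$. It is nonpositive by maximality, so $\mu$ is mixing. □

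A spectral gap implies concentration of measure [19]. We need a version for vector-valued functions.

**Lemma 4.2.** *Let $\mu$ be mixing on $[q]^S$ with $\#S\le s$. Let $0<\varepsilon<1$ and $0\le\nu\le\varepsilon s$. Suppose that $f,g$ map the support of $\mu$ into the unit ball of a Euclidean space, and that $|\langle f(u),g(u')\rangle|\le e^{-\nu}$ whenever $d(u,u')\le\varepsilon s$. Then*
$$|\langle\mathbb Ef,\mathbb Eg\rangle|\le3e^{-\sqrt{\varepsilon\nu}/16}.$$

*Proof.* The operator $\mathcal L=\sum_j(I-\mathbb E_j)$ is self-adjoint on $L^2(\mu)$. It annihilates constants and is at least $1/2$ on their orthogonal complement. The entire function $F(\zeta)=\mathbb E\langle f,e^{-\zeta\mathcal L}g\rangle$ therefore satisfies $|F|\le1$ on the right half-plane, and
$$|F(t)-\langle\mathbb Ef,\mathbb Eg\rangle|\le e^{-t/2}\qquad(t\ge0).\tag{3}$$

The operator $e^{-t\mathcal L}$ describes the Markov chain that resamples each coordinate at rate one. For $t\le t_0=\varepsilon/10$, the number of updates is Poisson with mean at most $\varepsilon s/10$. It exceeds $\varepsilon s$ with probability at most $\exp(-2\varepsilon s+(e^2-1)\varepsilon s/10)\le e^{-\varepsilon s}$. Thus $|F|\le2e^{-\nu}$ on $[0,t_0]$.

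The map $\zeta\mapsto\sqrt{\zeta^2-t_0^2}$ takes the right half-plane slit along $[0,t_0]$ onto the right half-plane, and takes the slit to $[-it_0,it_0]$. The harmonic measure of the slit at $t>t_0$ is consequently $\frac2\pi\arcsin(t_0/t)\ge\varepsilon/(16t)$.

Put $t=\sqrt{\varepsilon\nu}$. We may assume $t>1$, since otherwise the lemma is trivial. The two-constants theorem gives $|F(t)|\le2e^{-t/16}$, and (3) completes the proof. □

### 4.2. A Common Ellipsoid

Suppose that each body of one family is contained in all nearby bodies of a second family. We show that a single ellipsoid lies between the two families in the sense of volume. The argument was suggested by matrix forms of reverse hypercontractivity [20].

**Lemma 4.3.** *Let $D$ exceed a sufficiently large absolute constant, let $s\ge\max\{D,(\log m)^3\}$, and put $\varepsilon=D^{-1/10}$. Let $\mu$ be mixing on $[q]^S$ with $\#S\le s$. For $u$ in its support, let $K_u,K'_u\subset\mathbb R^m$ be convex bodies such that*
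$$K_u\subseteq K'_{u'}\quad\text{whenever }d(u,u')\le\varepsilon s.$$
*Then there are an ellipsoid $X$ and a subset $W$ of the support, with $\mu(W)\ge1/2$, such that every $u\in W$ satisfies*
$$|K_u+X|\le\exp\big(me^{-D^{1/4}}\big)|X|,\qquad |K'_u|\ge e^{-mD/10}|X|.$$

*Proof.* Let $\mathcal E_u$ and $\mathcal E'_u$ be ellipsoids satisfying (1) for $K_u-K_u$ and $K'_u-K'_u$.

*Step 1: choosing coordinates.* Put
$$\kappa=e^{-D^{1/3}},\qquad\omega(\lambda)=\min\{\lambda_+,m\},\qquad\Omega(\lambda)=\int_0^\lambda\omega .$$
Write $\mathcal E_u=Q_u^{1/2}B$. For invertible $M$, consider
$$\mathbb E\operatorname{tr}\Omega\big(\tfrac12\log(MQ_uM^\top)\big)-\kappa\log|\det M|.\tag{4}$$
Let $e^{\lambda_j}$ be the singular values of $M$. Since $\Omega$ is Lipschitz and there are finitely many $u$, (4) differs from $\sum_j(\Omega(\lambda_j)-\kappa\lambda_j)$ by an amount bounded independently of $M$. Each summand tends to infinity with $|\lambda_j|$, so (4) has a minimizer. The lemma is invariant under linear maps, and we may assume that the minimizer is $I$.

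Write $\mathcal E_u=e^{\Lambda_u}B$ and $\mathcal E'_u=e^{-\Gamma_u}B$ with $\Lambda_u,\Gamma_u$ symmetric. For symmetric $V$, the derivative of (4) along $M=e^{tV}$ at $t=0$ is $\mathbb E\operatorname{tr}(\omega(\Lambda_u)V)-\kappa\operatorname{tr}V$.

Let $P_u(a)$ be the spectral projection of $\Lambda_u$ for $(a,\infty)$, and let $R_u(\tau)$ be that of $\Gamma_u$ for $(\tau,\infty)$. These select the long directions of $\mathcal E_u$ and the thin directions of $\mathcal E'_u$. The vanishing of the derivative says that
$$\int_0^m\mathbb EP_u(a)\,da=\mathbb E\,\omega(\Lambda_u)=\kappa I.\tag{5}$$

*Step 2: long and thin directions of nearby bodies are almost orthogonal.* Let $d(u,u')\le\varepsilon s$, let $a,\tau\ge0$, and put $t=e^{(a+\tau)/3}$. By (1) and the inclusion hypothesis,
$$N(\mathcal E_u,t^2\mathcal E'_{u'})\le e^{2C_0m/t}.$$
Thus, for $\Theta=e^{\Gamma_{u'}}e^{\Lambda_u}$, the ellipsoid $\Theta B$ is covered by that many balls of radius $t^2$. Projecting onto its longest axes and comparing volumes shows that at most $2C_0m/t$ singular values of $\Theta$ exceed $et^2$.

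Now factor
$$R_{u'}(\tau)P_u(a)=\big(R_{u'}(\tau)e^{-\Gamma_{u'}}\big)\,\Theta\,\big(e^{-\Lambda_u}P_u(a)\big).$$
The outer factors have norms at most $e^{-\tau}$ and $e^{-a}$, and the product has norm at most $1$. Summing its squared singular values gives
$$\operatorname{tr}\big(P_u(a)R_{u'}(\tau)\big)\le\frac{2C_0m}t+me^2t^4e^{-2(a+\tau)}\le C_1me^{-(a+\tau)/3},$$
where $C_1=2C_0+e^2$.

*Step 3: there are few thin directions.* Apply Lemma 4.2 to $P_u(a)/\sqrt{C_1m}$ and $R_u(\tau)/\sqrt{C_1m}$, using the trace inner product and $\nu=\min\{(a+\tau)/3,\varepsilon s\}$. This gives
$$\operatorname{tr}\big(\mathbb EP_u(a)\;\mathbb ER_u(\tau)\big)\le3C_1m\Big(e^{-\sqrt{\varepsilon(a+\tau)}/28}+e^{-\varepsilon\sqrt s/16}\Big).$$
Integrating over $a\in[0,m]$ and using (5), we obtain
$$\mathbb E\operatorname{tr}R_u(\tau)\le\frac{3C_1m}\kappa\Big(\int_\tau^\infty e^{-\sqrt{\varepsilon y}/28}\,dy+me^{-\varepsilon\sqrt s/16}\Big).$$

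Let $D/20\le\tau\le s$. In the first term, $\sqrt{\varepsilon y}\ge y^{0.45}/2$ and $1/\kappa\le\exp((20\tau)^{1/3})$. In the second, $\varepsilon\sqrt s\ge s^{0.4}$ and $m/\kappa\le\exp(2s^{1/3})$. Since $D$ is large,
$$\mathbb E\operatorname{tr}R_u(\tau)\le m\exp(-\tau^{0.35})\qquad(D/20\le\tau\le s).\tag{6}$$
By (5), (6) and Markov's inequality, each of the following conditions fails with probability at most $1/10$:
$$R_u(s)=0,\qquad\int_{D/20}^s\operatorname{tr}R_u(\tau)\,d\tau\le m,\qquad\operatorname{tr}\omega(\Lambda_u)\le10\kappa m.$$
Let $W$ be the set where all three hold.

*Step 4: volumes.* Take $X=\kappa^{-2}B$ and $u\in W$. The first two conditions give
$$\operatorname{tr}\Gamma_u\le\int_0^\infty\operatorname{tr}R_u(\tau)\,d\tau\le m(D/20+1).$$
By Rogers–Shephard and (1),
$$|K'_u|\ge(4e^{C_0})^{-m}|\mathcal E'_u|\ge\big(4e^{C_0+1+D/20}\kappa^{-2}\big)^{-m}|X|\ge e^{-mD/10}|X|.$$

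Since $10\kappa<1$, the third condition implies that no eigenvalue of $\Lambda_u$ reaches $m$. Hence $\operatorname{tr}(\Lambda_u)_+\le10\kappa m$. By (1), $K_u$ is covered by $e^{C_0\kappa m}$ translates of $\kappa^{-1}\mathcal E_u$. Also
$$\kappa^{-1}\mathcal E_u+X\subseteq(1+\kappa)e^{(\Lambda_u)_+}X.$$
Therefore $|K_u+X|\le e^{(C_0+11)\kappa m}|X|$, and $(C_0+11)\kappa\le e^{-D^{1/4}}$ for large $D$. □

### 4.3. Many Clouds Share a Point

Let $U_0\subseteq[q]^s$, and let a convex body $O_v$ be given for each $v\in U_0$. The *cloud* of radius $r$ about any $v\in[q]^s$ is
$$\mathcal C_r(v)=\operatorname{conv}\bigcup\{O_{v'}:v'\in U_0,\ d(v,v')\le r\}.$$

**Theorem 4.1.** *Let $s\ge(\log m)^3$, and let $U_0\subseteq[q]^s$ have density at least $1/2$. Suppose that $O_v\subseteq B$ and $|O_v|\ge e^{-m(\log m)^3}|B|$ for all $v\in U_0$. Then some point of $\mathbb R^m$ belongs to $\mathcal C_{s/20}(v)$ for a set of $v$ of density at least $e^{-Cm}$. The constant $C$ is absolute.*

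*Proof.* Call $(r,D,\Delta)$ *attainable* if there are a convex body $G$ and a set $U\subseteq[q]^s$ of density at least $e^{-\Delta}$ such that
$$|\mathcal C_r(v)\cap G|\ge e^{-mD}|G|\qquad\text{for all }v\in U.$$
By hypothesis, $(0,D_0,1)$ is attainable for $D_0=(\log m)^3$.

Fix a large absolute constant $D_*$. We claim that if $(r,D,\Delta)$ is attainable, with $D_*\le D\le s$ and $\Delta\ge1$, then so is
$$\big(r+3\varepsilon s,\ \ 0.6D,\ \ D(\Delta+\beta m)\big),\qquad\text{where }\varepsilon=D^{-1/10},\ \beta=e^{-D^{1/4}}.\tag{7}$$

Apply Lemma 4.1 to $U$. For each $u$ in the support of $\mu$, choose an extension $\hat u\in U$ and put $J_u=\mathcal C_r(\hat u)\cap G$. Let $K_u$ be the convex hull of the bodies $J_{u'}$ with $d(u,u')\le\varepsilon s$. Define $K'_u$ in the same way with $2\varepsilon s$. At most $\varepsilon s$ coordinates lie outside $S$, so
$$J_u\subseteq K_u\subseteq K'_u\subseteq\mathcal C_{r+3\varepsilon s}(v)\cap G\qquad\text{whenever }v_S=u.\tag{8}$$
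Lemma 4.3 supplies $X$ and $W$, and $W$ has density at least $e^{-6\Delta/\varepsilon}$.

*Case 1: $|X|\ge e^{-mD/2}|G|$.* Here the enlarged clouds are already large. For $u\in W$ we have $|K'_u|\ge e^{-0.6mD}|G|$. By (8), the body $G$ and the set $\{v:v_S\in W\}$ attain (7).

*Case 2: $|X|<e^{-mD/2}|G|$.* Here we replace $G$ by a translate of $3X$. For $u\in W$, take a maximal family of translates of $X$ with centers in $J_u$ and disjoint interiors. It has at most $|K_u+X|/|X|\le e^{\beta m}$ members, and the corresponding translates of $2X$ cover $J_u$. Hence some $y_u\in J_u$ satisfies
$$|J_u\cap(y_u+2X)|\ge e^{-\beta m}|J_u|.\tag{9}$$

Now let $u$ be uniform on $W$, and let $Y$ be uniform on $y_u+X$ given $u$. Partition $S$ into at most $3/\varepsilon$ blocks $T$, each of size at most $\varepsilon s$. The density of $W$ gives
$$h(u_T\mid u_{S\setminus T})\ge\#T\log q-6\Delta/\varepsilon .$$
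Once $u_{S\setminus T}$ is fixed, all possible points $y_u$ lie in $K_{u^0}$, where $u^0$ is any consistent element of $W$. The conditional mutual information between $u_T$ and $Y$ is therefore at most $\log|K_{u^0}+X|-\log|X|\le\beta m$. By the chain rule,
$$h(u\mid Y)\ge\sum_Th(u_T\mid u_{S\setminus T},Y)\ge\#S\log q-\frac3\varepsilon\Big(\frac{6\Delta}\varepsilon+\beta m\Big).$$

Given $Y=y$, the string $u$ belongs to $W_y=\{u\in W:y_u\in y+X\}$. Since $18/\varepsilon^2\le D$, some $W_y$ has density at least $e^{-D(\Delta+\beta m)}$. Put $G'=y+3X$. For $u\in W_y$, (9) gives
$$|J_u\cap G'|\ge e^{-m(\beta+D)}|G|\ge e^{-m(1+D/2)}3^{-m}|G'|\ge e^{-0.6mD}|G'|.$$
By (8), the body $G'$ and the set $\{v:v_S\in W_y\}$ attain (7). This proves the claim.

*Iteration.* Put $D_i=0.6^iD_0$, and apply the claim until the first index $j$ with $D_j<D_*$. The final radius is
$$3s\sum_{i<j}D_i^{-1/10}\le CsD_*^{-1/10}\le s/20$$
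when $D_*$ is large. The final value of $\Delta$ is
$$\Pi_0+m\sum_{i<j}\Pi_ie^{-D_i^{1/4}},\qquad\text{where }\Pi_i=D_iD_{i+1}\cdots D_{j-1}$$
and an empty product equals $1$.

For $i<j$, the product $\Pi_i$ has at most $2\log D_i$ factors, so $\Pi_i\le\exp(2\log^2D_i)$. It follows that $\Pi_0\le C\exp(D_0^{1/3})=Cm$ and $\Pi_ie^{-D_i^{1/4}}\le C/D_i$. The last bounds have a bounded sum, so the final $\Delta$ is at most $Cm$.

A uniform point of the final body $G$ lies in the cloud of each $v$ in the final set $U$ with probability at least $e^{-mD_*}$. Averaging over this point proves the theorem. □

## 5. THE NUMBER OF MEASUREMENTS

### 5.1. Documents and Topics

The hard data sets are bags of words. Fix positive integers $p,b,q$, and put $s=pb$. Assume that
$$p\le k,\qquad9\le b\le\frac1{8\gamma^2},\qquad q\ge2^{20},\qquad sq\le n.$$
Identify $sq$ of the coordinates with $[p]\times[b]\times[q]$, and call the $s$ elements of $[p]\times[b]$ *positions*.

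A *document* $\xi$ consists of $p$ words $(j,i_j,a_j)$, one for each $j\in[p]$. Its data point $x_\xi\in\mathcal X$ equals $1/\sqrt p$ on these coordinates and zero elsewhere. A *topic* $v\in[q]^s$ assigns a symbol to each position. The word $(j,i,a)$ *matches* $v$ if $v_{(j,i)}=a$.

Let $Z(v,v')$ be the set of documents in which at least $3p/4$ words match $v$ and do not match $v'$. Let $\mathbf 1_v$ indicate the words that match $v$. The vector $w=(\mathbf 1_v-\mathbf 1_{v'})/\sqrt{2s}$ has norm at most one, and on $Z(v,v')$ it satisfies
$$w^\top x_\xi\ge\frac{p/2}{\sqrt{2sp}}=\frac1{\sqrt{8b}}\ge\gamma.$$
Likewise $w^\top x_\xi\le-\gamma$ on $Z(v',v)$. If $\phi$ is $\gamma$-universal, then $\psi(\xi)=\phi(x_\xi)$ has the following property.

> **(S)** For all topics $v,v'$ there is a unit vector $z$ such that $z^\top\psi>0$ on $Z(v,v')$ and $z^\top\psi<0$ on $Z(v',v)$.

Property (S) consists of finitely many strict inequalities. It survives small perturbations, invertible linear maps, and positive rescaling of the individual vectors $\psi(\xi)$. If $m\le(bq)^p$, Forster's theorem therefore lets us assume in addition that
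$$\|\psi(\xi)\|=1,\qquad\mathbb E\,\psi(\xi)\psi(\xi)^\top=I/m\quad\text{for uniform }\xi.\tag{10}$$

### 5.2. From Topics to Clouds

For $0\le t\le p$, define a distribution $\pi_{v,t}$ on documents as follows. Choose $i_1,\dots,i_p$ independently and uniformly, and take the words at these positions that match $v$. Then choose $t$ of the words uniformly and replace their symbols by independent uniform symbols. For an integer $\ell\le p$, put
$$\mathcal Z_v=\operatorname{conv}\big\{\mathbb E_{\pi_{v,t}}[a(\xi)\psi(\xi)]:\ 0\le t\le\ell,\ \ 0\le a(\cdot)\le1\big\}\subseteq B.$$

**Lemma 5.1.** *Assume (10). Let $1\le\ell\le p$ satisfy $(\sqrt b-1)^\ell\ge4m$, and put $\rho=(4p)^{-\ell}/(16m^2)$. Then, for at least half of the topics $v$, the set $\mathcal Z_v$ contains a ball of radius $2\rho$.*

*Proof.* Put $\eta=4m\rho$. Call $v$ *thin* if some unit vector $z_v$ satisfies $\mathbb E_{\pi_{v,t}}(z_v^\top\psi)^2\le\eta$ for all $t\le\ell$. If $v$ is not thin, the width of $\mathcal Z_v$ in any unit direction $z$ is at least $\max_{t\le\ell}\mathbb E_{\pi_{v,t}}|z^\top\psi|\ge\eta$. John's theorem then gives the required ball. It remains to show that the density $\alpha$ of thin topics is at most $1/2$.

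Let $f(v)=z_vz_v^\top$ for thin $v$, and $f(v)=0$ otherwise. Let $g(\xi)=\psi(\xi)\psi(\xi)^\top$. Both functions have Frobenius norm at most one. Define
$$F_t=\mathbb E_v\mathbb E_{\pi_{v,t}}\operatorname{tr}\big(f(v)g(\xi)\big),\qquad F(\zeta)=\sum_{t=0}^p\binom pt\zeta^t(1-\zeta)^{p-t}F_t=\sum_jc_j\zeta^j.$$
By (10), $F(1)=F_p=\alpha/m$. For $t\le\ell$ we have $0\le F_t\le\eta$. Since $c_j=\binom pj\sum_{t\le j}\binom jt(-1)^{j-t}F_t$, it follows that $|c_j|\le(2p)^j\eta$ for $j\le\ell$.

To bound the remaining coefficients, consider a single word. For a function $e$ on $[b]\times[q]$, let $\mathsf Ee$ be its mean, and let $(\mathsf Se)(y)=\frac1b\sum_ie(i,y_i)$ for $y\in[q]^b$. The function $\mathsf Se$ has mean $\mathsf Ee$ and variance at most $\operatorname{Var}(e)/b$. Hence
$$\mathsf T_\zeta=\mathsf E+(1-\zeta)(\mathsf S-\mathsf E)$$
is an $L^2$ contraction for every complex $\zeta$ with $|1-\zeta|\le\sqrt b$. So is its tensor power, and $F(\zeta)=\mathbb E_v\operatorname{tr}\big(f\cdot\mathsf T_\zeta^{\otimes p}g\big)$.

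Thus $|F|\le1$ on the disc about the origin of radius $\sqrt b-1\ge2$. Cauchy's estimate gives $|c_j|\le(\sqrt b-1)^{-j}$. Summing the coefficients,
$$\frac\alpha m\le(4p)^\ell\eta+(\sqrt b-1)^{-\ell}\le\frac1{2m}.\qquad\square$$

Let $U_0$ be the set of topics supplied by Lemma 5.1. For $v\in U_0$, let $O_v$ be the concentric ball of radius $\rho$. Form the clouds as in Section 4.3.

**Lemma 5.2.** *Assume also (S), $\ell\le p/20$ and $\rho>e^{-p/200}$. If $d(v,v')\ge0.9s$, then $\mathcal C_{s/20}(v)$ and $\mathcal C_{s/20}(v')$ are disjoint.*

*Proof.* Take $z$ from (S), and let $u\in U_0$ satisfy $d(u,v)\le s/20$. In at least $0.85s$ positions, $u$ agrees with $v$ and differs from $v'$.

Draw a document from $\pi_{u,t}$ with $t\le\ell$. By Hoeffding's inequality, at least $0.8p$ of its positions are of this kind, except with probability $e^{-p/200}$. At most $p/20$ symbols are replaced, so the document then lies in $Z(v,v')$. Hence $z^\top y\ge-e^{-p/200}$ for all $y\in\mathcal Z_u$.

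If $y\in O_u$, then $y-\rho z\in\mathcal Z_u$, and so $z^\top y>0$. Thus $z$ is positive on the cloud of $v$. By symmetry it is negative on the cloud of $v'$. □

### 5.3. Optimality of Linear Measurements

**Theorem 5.1.** *There are absolute constants $c,C>0$ with the following property. Let $1\le k\le n$ and $0<\gamma\le1/10$, and put $L=\frac k{\gamma^2}\log\big(1+\frac{n\gamma^2}k\big)$. If $k\ge(\log L)^3$, then*
$$cL\le m^*(n,k,\gamma)\le CL,$$
*and the upper bound is achieved by a linear sensor.*

*Proof.* The upper bound is Lemma 3.2. If $k$ is bounded then so is $L$, and the lower bound follows from $m^*\ge1$. We may therefore assume that $k$ exceeds a large absolute constant, and that $m^*\le L$.

Choose
$$p=\min\{k,\lfloor2^{-24}n\rfloor\},\qquad b=\Big\lfloor\min\Big\{\frac1{8\gamma^2},\frac n{2^{20}p}\Big\}\Big\rfloor,\qquad q=\lfloor n/s\rfloor,$$
where $s=pb$. These values satisfy the conditions of Section 5.1, and $p\ge2^{-25}k$. We have $c\min\{k/\gamma^2,n\}\le s\le k/\gamma^2$ and $q^2\ge1+n\gamma^2/k$. Together with $L\le n$, these inequalities give
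$$s\log q\ge cL.\tag{11}$$
Either $p=k$, or $L\le n<2^{24}k$. In both cases $(\log L)^3\le p$.

Take a universal sensor and pad it with zeros to dimension $m=\max\{m^*,\lceil\sqrt k\rceil\}\le L$. Then $(\log m)^3\le p\le s$ and $m\le(bq)^p$, so we may assume (S) and (10).

Put $\ell=\lceil\log_2(4m)\rceil$. Since $p\le m^2$, we have $\log(1/\rho)=O(\log^2m)$. For large $k$ it follows that
$$\ell\le p/20,\qquad\log(1/\rho)<p/200,\qquad\log(1/\rho)\le(\log m)^3.$$
Thus Lemma 5.1, Lemma 5.2 and Theorem 4.1 all apply.

Theorem 4.1 gives a set of topics of density at least $e^{-Cm}$ whose clouds share a point. By Lemma 5.2, any two of these topics agree in more than $s/10$ positions. The topics that agree to this extent with a fixed topic have density at most $2^sq^{-s/10}\le q^{-s/20}$. Hence $Cm\ge\frac s{20}\log q$, and (11) gives $m\ge cL$. Since $L\ge k/2$ and $k$ is large, this exceeds $\lceil\sqrt k\rceil$. Therefore $m=m^*$. □

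**Corollary 5.1.** *Under the hypotheses of Theorem 5.1, let $\phi$ be any sensor with $m<cL$. Then there are a distribution $\mathcal D$ and a classifier $w_0$ of norm $1/\gamma$ such that $H_{\mathcal D}(w_0)=0$, while $H^\phi_{\mathcal D}(z)\ge1$ for every $z$.*

*Proof.* Combine Theorem 5.1 with Lemma 3.1. □

**Remark 5.1.** The frames of [1] have $n\ge m^2$. Suppose that this holds, that $m$ is large, and that $2(\log m)^3\le k\le m/\log n$. Take $\gamma=c'\sqrt{k\log n/m}$ with $c'$ a small absolute constant. Then $m/(2c'^2)\le L\le2m/c'^2$, so Theorem 5.1 shows that no sensor is $\gamma$-universal. For every $t>0$ we obtain
$$\inf_\phi\ \sup_{\mathcal D,\ \|w_0\|\le t}\Big(\inf_zH^\phi_{\mathcal D}(z)-H_{\mathcal D}(w_0)\Big)=\Theta\Big(\min\Big\{1,\ t\sqrt{\frac{k\log n}m}\Big\}\Big).$$
The lower bound is Lemma 3.1, and the upper bound comes from (2) or from $z=0$. In this range, $m^{-1/2}$ is thus the best possible decay of the compression term in a guarantee that covers all distributions.

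**Application: fixed feature extractors.** A sensor may take compressive measurements, reconstruct the signal exactly, and then run an arbitrary computation. Under its hypotheses, Theorem 5.1 therefore bounds the width of any fixed representation on which a linear classifier must solve all tasks of margin $\gamma$. The same bound holds for the rank of any kernel with this property. Although $2k$ numbers determine the signal, order $L$ features are needed.

### 5.4. Very Large Ambient Dimension

Finally we show that Theorem 5.1 cannot hold for all $n$. The construction clears the denominators of a rational function, as in [21], and linearizes the result by a Veronese map, as in [11].

**Theorem 5.2.** *For all $1\le k\le n$ and $0<\gamma\le1/10$, we have $m^*\le(7/\gamma)^{2k}$. If $n$ is sufficiently large in terms of $k$ and $\gamma$, then also $m^*\ge\frac14(5\gamma)^{-\lfloor k/4\rfloor}$.*

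*Proof.* Given a unit vector $w$, let $E=\{i:|w_i|>\gamma/(2\sqrt k)\}$. Then $\#E\le t=\lfloor4k/\gamma^2\rfloor$. For $\delta>0$, write
$$\sum_{i\in E}\frac{w_i\,\delta}{\delta+(y-i)^2}=\frac{P(y)}{Q(y)},$$
where $Q>0$ and both polynomials have degree at most $2t$. If $\delta$ is small, then $|P(j)/Q(j)-w_j|\le3\gamma/(4\sqrt k)$ for all $j\in[n]$.

For each $x\in\mathcal X$, fix a $k$-element set $T$ containing its support. Whenever $|w^\top x|\ge\gamma$, the number
$$\sum_{j\in T}x_jP(j)\prod_{j'\in T\setminus j}Q(j')$$
has the sign of $w^\top x$. It is a form of degree $k$ in the $4t+2$ coefficients of $P$ and $Q$, and the form itself depends only on $x$. Let $\phi(x)$ list the coefficients of the form, and let $z$ list the corresponding monomials. This sensor is universal, and its dimension is
$$\binom{4t+k+1}k\le(18e/\gamma^2)^k\le(7/\gamma)^{2k}.$$

For the lower bound we may assume $k\ge4$. Take $p=k$, $b=\lfloor1/(8\gamma^2)\rfloor$, $q=\lfloor n/s\rfloor$ and $\ell=\lfloor k/4\rfloor$, so that $\sqrt b-1\ge1/(5\gamma)$. Suppose that a universal sensor has $4m\le(5\gamma)^{-\ell}$. Then Lemma 5.1 applies, and $\rho^{-m}$ is bounded in terms of $k$ and $\gamma$.

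If $v,v'\in U_0$ differ in every position, then $\pi_{v,0},\dots,\pi_{v,\ell}$ are supported on $Z(v,v')$, and symmetrically for $v'$. By (S), the balls $O_v$ and $O_{v'}$ are disjoint. Each topic agrees somewhere with at most an $s/q$ fraction of all topics, so a greedy choice gives at least $q/(2s)$ disjoint balls in $B$. Hence $q/(2s)\le\rho^{-m}$, which is false for large $n$. □

## 6. CONCLUSION

We determined, up to absolute constants, how many measurements keep all $k$-sparse data sets of margin $\gamma$ separable, for $\gamma\le1/10$ and $k\ge(\log L)^3$. In this range, restricting compressed learning to linear measurements costs only a constant factor. Nonlinear sensors do better once $L$ is much larger than $(7/\gamma)^{2k}$. We have not determined the order of $m^*$ when $L$ lies between $\exp(k^{1/3})$ and that value.
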